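# Whether Forcing Stops: Perpetual Motion in Routed Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Routed Forcing trains a streaming avatar generator with Data-Forcing Distillation (DFD) on a masked region at high noise and with Distribution Matching Distillation (DMD) everywhere else. We ask whether this training ever settles, and answer the question for an unconstrained generator with exact scores. (1) *Whether Training Stops.* For any teacher that is a Gaussian blur of a bounded distribution, given enough weight on low noise levels, the updates die out **if and only if the routed regions are independent under the teacher**. Otherwise, every initialization of finite entropy keeps moving, with a lower bound on its long-run speed that does not depend on the initialization. Averaging the checkpoints then loses a fixed amount of diversity. (2) *How the Student Moves.* For Gaussian teachers, the student distribution converges globally while individual outputs keep rotating inside it. Finally, we show that masking the input of the teacher as well as its output makes the updates die out for every teacher in our class.

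## 1 Introduction

DMD (Yin et al., 2024) distills a diffusion model by moving each student output along the difference between a teacher denoiser and a student denoiser. DFD (Chen et al., 2026) evaluates the teacher on a real video instead. Routed Forcing (Su et al., 2026) chooses between the two by location and noise level: DFD acts on the person, apart from the mouth, at high noise, and DMD acts elsewhere. In a run of 200 steps, this improves the motion and diversity of streaming avatars.

However, the routed update is assembled coordinate by coordinate and is not derived from a loss. The protected region responds to the generated person, while the teacher target in the forced region ignores the generated video. *Does a generator trained with this one-sided coupling ever come to rest?*

The coupling gives the update a curl, but this does not decide the question. A collapsed student can always be at rest, and training might approach such a state. Indeed, if the low-noise stage is removed, the curl is unchanged and the average speed tends to zero.

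We find that the low-noise DMD stage closes this route. It stops the student from concentrating, and a student that is spread out cannot cancel the curl. We make the following contributions.

- We show that the routed update is a gradient exactly when the regions are independent under the teacher (Proposition 1).
- We prove that dependence forces perpetual motion and makes checkpoint averaging lose diversity. The result is global and covers multimodal teachers (Theorem 1).
- We identify the limiting distribution and the limiting rotation for Gaussian teachers, without assuming a Gaussian student (Theorem 2).
- We show that the low-noise stage is needed for the motion, and give a composite teacher query that removes it (Propositions 2 and 3).

## 2 Related Work

**Analysis of distillation updates.** Gretton et al. (2026) compute the Wasserstein gradient of a smoothed KL divergence, and Kim et al. (2026) relate its average over noise levels to DMD. Li et al. (2026) stress that the DMD loss does not determine which seed produces which output. Chen et al. (2026) show that the DFD score correction has mean zero when the student equals the teacher. The closest analysis is Appendix A of Su et al. (2026). It treats the update before masking and finds a locally stable DFD fixed point for a two-seed, four-parameter student. *We include the mask and treat the long-run behavior of every student of finite entropy.*

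**Non-conservative flows.** Franz et al. (2026) show that drifting fields generally have curl and restore a potential by changing their normalization. Those fields still vanish when the model equals the data. For ordinary diffusions, it is classical that a non-gradient drift produces a stationary current (Kolmogorov, 1937; Jiang et al., 2004). This is the formal zero-noise case of our question. Splitting a linear drift into dissipation and rotation is also standard there (Arnold and Erb, 2014). At positive noise, DMD replaces diffusion by a nonlocal transport term of the kind studied by Craig et al. (2023) and Carrillo et al. (2024). From that literature we borrow the use of entropy as an a priori estimate. *Unlike a diffusion, this flow has singular resting states, and our task is to show that it avoids all of them.*

**Averaging of generators.** Adversarial training can cycle around a solution, and averaging the iterates is a standard remedy (Yazıcı et al., 2019; Gidel et al., 2019). *Under Routed Forcing, averaging mixes different outputs of the same seed and provably reduces diversity.*

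## 3 The Routed Flow

We define the model in §3.1 and compute its curl in §3.2. The general theorem is in §3.3 and the Gaussian theorem is in §3.4.

### 3.1 Preliminaries

**Notation.** We fix the conditioning signal and work in $\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for Euclidean and operator norms. For random vectors in $L^2$, we set
$$\langle X,X'\rangle=\mathbb E[X\cdot X'],\qquad \|X\|^2=\mathbb E|X|^2,\qquad \operatorname{Var}X=\|X-\mathbb EX\|^2.$$
We measure diversity by $\operatorname{Var}X$, which is half the mean squared distance between the outputs of two independent seeds.

Training time is $t$, and the noise level is $s=1/\mathrm{SNR}$. Let $Z$ be an independent standard Gaussian vector, $P_sf(x)=\mathbb Ef(x+\sqrt sZ)$, and $q_s=q*\mathcal N(0,sI)$. The exact denoiser and the averaged score of a law $q$ are
$$m_{q,s}(y)=y+s\nabla\log q_s(y),\qquad g_{q,s}=P_s\nabla\log q_s.$$
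Differential entropy is $h$, and Fisher information is $J(q_s)=\int|\nabla\log q_s|^2dq_s$.

**Teacher.** The teacher is $p=\pi*\mathcal N(0,\Sigma)$, where $\pi$ has compact support and $\Sigma\succ0$. This includes Gaussian mixtures with a common covariance, and any bounded data distribution with an arbitrarily small Gaussian blur.

**Noise schedule.** Noise levels are weighted by a probability measure $\nu$ on $(0,\bar s]$. Training uses its restriction $\nu_\delta$ to $[\delta,\bar s]$, where $\delta>0$ is a cutoff. At level $s$, DFD is switched on with probability $a(s)$. We assume that $\int a\,d\nu>0$ and that $a=0$ below a fixed level $s_0\ge\delta$. Full Routed Forcing has $a=\mathbf 1_{[s_0,\bar s]}$.

**Regions.** The real video $x^r\in L^2$ and the binary diagonal mask $\mathsf M$ may be fixed or random. The pair $(x^r,\mathsf M)$ is independent of the seed and of $Z$. Put $M=\mathbb E\mathsf M$. The *regions* are the level sets of $i\mapsto M_{ii}$. For a fixed mask, they are the forced coordinates and the protected coordinates.

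**Dynamics.** Let $x$ be an output of a student with law $q$. With $y=x+\sqrt sZ$ and $y^r=x^r+\sqrt sZ$, the routed update, averaged over the DFD switch, is
$$u_s=m_{q,s}(y)-(I-a(s)\mathsf M)\,m_{p,s}(y)-a(s)\mathsf M\,m_{p,s}(y^r).$$
We let each output $X_t=G_t(\xi)$ of the generator move with velocity $-\int\mathbb E[u_s\mid\xi]\,\nu_\delta(ds)/s$. Without forcing, this is gradient flow in $L^2$ for the DMD loss $\int\mathrm{KL}(q_s\|p_s)\,d\nu_\delta$. Writing $q^t$ for the law of $X_t$, we obtain the *routed flow*
$$\dot X_t=v[q^t](X_t),\qquad v[q]=b-\int g_{q,s}\,d\nu_\delta,\tag{1}$$
$$b(x)=\int(I-a(s)M)\,g_{p,s}(x)\,d\nu_\delta-\beta Mx+c.\tag{2}$$
Here $\beta=\int (a/s)\,d\nu$ and $c=\int(a/s)\,\mathbb E[\mathsf M\,m_{p,s}(y^r)]\,d\nu$. Every $X_0\in L^2$ has a unique global solution (Proposition 5).

The averaged generator is $\bar X_T=\frac1T\int_0^TX_t\,dt$. It coincides with weight averaging when the generator is linear in its parameters.

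### 3.2 Observation: Mask-Induced Curl

Eq. (2) can be written as $b=\nabla U-M\nabla\Lambda$, where
$$U(x)=\int P_s\log p_s(x)\,d\nu_\delta-\tfrac\beta2\,x\cdot Mx+c\cdot x,\qquad \Lambda=\int a\,P_s\log p_s\,d\nu.$$
Each $g_{q,s}$ is a gradient. The curl of $v[q]$ therefore depends on neither $q$ nor $\delta$:
$$\omega_{ij}:=\partial_iv_j-\partial_jv_i=(M_{ii}-M_{jj})\,\partial_i\partial_j\Lambda.\tag{3}$$

**Proposition 1 (Curl detects dependence).** *The functions $\omega_{ij}$ are real analytic. They all vanish identically, so that $b$ is a gradient, if and only if the regions are mutually independent under $p$.*

*Proof.* For $s\in[s_0,\bar s]$ we have $|\log p_s(y)|\le C(1+|y|^2)$. The Gaussian integrals defining $\Lambda$ thus extend to an entire function on $\mathbb C^d$.

Call a function additive if it is a sum of functions of single regions. Under independence, each $\log p_s$ is additive. Then $\Lambda$ is additive and Eq. (3) vanishes.

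Conversely, if Eq. (3) vanishes, then $\Lambda$ is additive. Let $p^\otimes$ be the product of the regional marginals of $p$. Additivity gives $\int\Lambda\,d(p-p^\otimes)=0$ and $\int(p_s-p_s^\otimes)\log p_s^\otimes\,dy=0$. Hence
$$\int a(s)\int(p_s-p_s^\otimes)\log\frac{p_s}{p_s^\otimes}\,dy\,\nu(ds)=0.$$
The integrand is nonnegative, so $p_s=p_s^\otimes$ for some $s$. Gaussian convolution is injective, so $p=p^\otimes$. ∎

### 3.3 Whether Training Stops: Regional Independence

We say that the schedule *reaches low noise* if
$$\int\nu(ds)/s=\infty.\tag{4}$$
Suppose that the diffusion timestep $\tau$ has a density bounded below near zero and that $s\asymp\tau^2$, as in flow matching. Then Eq. (4) holds for the unweighted KL objective in Eq. (1) of Su et al. (2026). It also holds if the denoiser difference is weighted by $s^{-1/2}$. It fails if that weight is bounded.

**Theorem 1 (Rest or perpetual motion).**

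*(i) If the regions are mutually independent under $p$, then for every $\delta$ and every $X_0\in L^2$,*
$$\int_0^\infty\|\dot X_t\|^2dt<\infty\qquad\text{and}\qquad\|\dot X_t\|\to0.$$

*(ii) Suppose that they are not, and that Eq. (4) holds. There are $\kappa,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every $X_0\in L^2$ of finite differential entropy,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{Var}\dot X_t\,dt\ge\kappa,\tag{5}$$
$$\liminf_{T\to\infty}\Big(\frac1T\int_0^T\operatorname{Var}X_t\,dt-\operatorname{Var}\bar X_T\Big)\ge\kappa.\tag{6}$$
*In particular, $X_t$ has no limit in $L^2$.*

Eq. (5) says that the outputs keep moving relative to one another. Eq. (6) says that the amplitude of this motion does not shrink: the averaged generator is less diverse than the average checkpoint by a fixed amount. The constant $\kappa$ depends on neither the cutoff nor the initialization.

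Some condition on the initialization is necessary. By Proposition 4 and Brouwer's theorem, $b$ has a zero, and the student collapsed at that point is at rest. Adding any amount of independent Gaussian noise to the initial output gives finite entropy.

The proof is in Appendix A. An entropy balance first bounds the time average of $\int J(q_s^t)\,d\nu_\delta$, uniformly in $\delta$. We then show that no student obeying such a bound can be nearly at rest. This second step needs care, because the second derivatives of the student potential have no bound uniform in $\delta$. Without control of these derivatives, a gradient can agree with a field of nonzero curl outside a set of small measure (Alberti, 1991).

### 3.4 How the Student Moves: Rotation Inside a Fixed Distribution

For Gaussian teachers we can describe the motion, without Eq. (4) and at every cutoff. Define
$$k(S)=\int(S+sI)^{-1}d\nu_\delta,\qquad K=\int a(s)\big[s^{-1}I-(\Sigma+sI)^{-1}\big]d\nu,\qquad A=k(\Sigma)+MK.$$
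The matrix $A$ is invertible (Proposition 4). If $p=\mathcal N(\mu,\Sigma)$, then $b(x)=-A(x-\mu_*)$ for a unique $\mu_*$.

**Theorem 2 (Limiting rotation).** *Let $p=\mathcal N(\mu,\Sigma)$ and $\int(1-a)\,d\nu_\delta>0$.*

*(i) The equation*
$$AS+SA^\top=2S\,k(S)\tag{7}$$
*has a unique solution $S_*\succ0$. For $\Omega=k(S_*)-A$, the matrix $S_*^{-1/2}\Omega S_*^{1/2}$ is skew-symmetric. It is zero exactly when the regions are independent.*

*(ii) Let $q^*=\mathcal N(\mu_*,S_*)$. For every $X_0\in L^2$ of finite entropy, $q^t\to q^*$ in the Wasserstein distance $W_2$, and*
$$\int_0^\infty\|\dot X_t-\Omega(X_t-\mu_*)\|^2dt\le\mathrm{KL}(q^0\|q^*).\tag{8}$$

*(iii) For these solutions, $\|\Omega(\bar X_T-\mu_*)\|=O(T^{-1/2})$. The exponential moving average defined by $\frac d{dt}\hat X_t=\gamma(X_t-\hat X_t)$, $\hat X_0=X_0$, with $\gamma>0$, satisfies*
$$\|\hat X_t-\mu_*-\gamma(\gamma I+\Omega)^{-1}(X_t-\mu_*)\|\to0.$$

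Thus a distributional metric can converge while the video assigned to a seed keeps changing. In whitened coordinates, consider a plane that rotates with angular frequency $\theta$. The moving average multiplies its limiting variance by $\gamma^2/(\gamma^2+\theta^2)$, and the uniform average removes that variance entirely. The proof is in Appendix B.

## 4 Example and Variants

### 4.1 Gaussian Example

Take one forced and one protected coordinate, so that $M=\operatorname{diag}(1,0)$. Use the single noise level $s=1$ and the mixing probability $a=1/2$ of region routing. For
$$\Sigma=\frac1{34}\begin{pmatrix}109&66\\66&54\end{pmatrix},$$
substitution gives
$$A=\frac1{22}\begin{pmatrix}15&-3\\-6&13\end{pmatrix},\qquad S_*=\frac12\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\Omega=\frac1{22}\begin{pmatrix}1&-1\\2&-1\end{pmatrix}.$$
Since $\Omega^2=-I/22^2$, the limiting motion follows ellipses with period $44\pi$. The protected coordinate takes part in the rotation, and its limiting variance is $1$ instead of the teacher's $27/17$. The diversity of individual checkpoints tends to $3/2$, while that of their uniform average tends to zero.

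### 4.2 Ablation Study

**Removing the mask.** If $M$ is a multiple of $I$, there is one region and Theorem 1(i) applies. This covers DMD, DFD, their random mixture, and noise routing alone.

**Removing the low-noise stage.** Raising the cutoff of full Routed Forcing to $\delta=s_0$ leaves Eq. (3) unchanged, but Eq. (5) then fails for every teacher.

**Proposition 2 (Curl without sustained motion).** *Suppose that the mask is fixed and $a=1$ on $[\delta,\bar s]$. Then $\int_0^T\|\dot X_t\|^2dt=O(\sqrt T)$ for every $X_0\in L^2$.*

**Masking the teacher input.** Whenever DFD is switched on, replace the teacher target $\mathsf M\,m_{p,s}(y^r)+(I-\mathsf M)\,m_{p,s}(y)$ by
$$\mathsf M\,m_{p,s}(y^r)+(I-\mathsf M)\,m_{p,s}\big((I-\mathsf M)y+\mathsf My^r\big).\tag{9}$$
The second query now sees the real person pasted into the generated video. The forced region keeps its target, and the step still uses two teacher evaluations.

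**Proposition 3 (Composite query).** *With Eq. (9), the conclusion of Theorem 1(i) holds for every teacher, mask and schedule of §3.1.*

Both proofs are in Appendix C. The table summarizes the results for a teacher whose forced and protected regions are dependent.

| Update | Curl | Long-run mean of $\lVert\dot X_t\rVert^2$ |
|---|---|---|
| No mask | zero | $0$ |
| Mask, no low-noise stage | nonzero | $0$ |
| Routed Forcing, as in Theorem 1(ii) | nonzero | at least $\kappa$ |
| Routed Forcing with composite query | zero | $0$ |

### 4.3 Limitations

Our model uses exact scores without guidance, an unconstrained generator and continuous time. The mask is independent of the seed, whereas Su et al. (2026) extract the mouth mask from the rollout. We report no experiments, and our long-run results do not contradict the gains they measure after 200 steps.

The constants $\kappa$ and $\delta_0$ come from compactness and are not explicit. For non-Gaussian teachers, we do not determine whether the student distribution converges or whether Eq. (4) is necessary. Proposition 3 concerns motion only and makes no claim about sample quality.

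## 5 Conclusion

With enough weight at low noise, the updates of Routed Forcing die out exactly when its regions are independent under the teacher. The mask supplies a curl, and the low-noise stage keeps the student too spread out to escape it. For Gaussian teachers the resulting motion is a rotation inside a convergent distribution, and a composite query removes the motion in general. Tracking fixed seeds across checkpoints would show how large the effect is in trained video models.

## A Why Dependent Regions Keep Moving: Proof of Theorem 1

Propositions 4 and 5 give the basic estimates along the flow. Proposition 6 selects the noise scales at which we test the curl. Proposition 7 uses them to bound the speed from below.

**Setup.** Let $X\in L^2$ have law $q$, and let $Y=X+\sqrt sZ$. We use the standard identities
$$m_{q,s}(y)=\mathbb E[X\mid Y=y],\qquad\nabla m_{q,s}(y)=\operatorname{Cov}(X\mid Y=y)/s.$$
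The Gaussian likelihood decreases with distance, so $\mathbb E[|X-y|^2\mid Y=y]\le\mathbb E|X-y|^2$. With Jensen's inequality, this shows that $\log q_s$ and its first two derivatives grow at most quadratically, uniformly for $s\in[\delta,\bar s]$ and bounded $\|X\|$. They are also jointly continuous in $(q,y)$ for weak convergence of $q$.

These facts justify the differentiations and integrations by parts below. In particular, for $g=g_{q,s}$,
$$\begin{gathered}\mathbb Eg(X)=0,\qquad\|g(X)\|^2\le J(q_s)\le d/s,\\ \mathbb E\operatorname{div}g(X)=-J(q_s),\qquad\langle X,g(X)\rangle=sJ(q_s)-d.\end{gathered}\tag{10}$$
The last identity follows by replacing $X$ with $m_{q,s}(Y)$ in $\mathbb E[X\cdot\nabla\log q_s(Y)]$.

**Notation.** We write $\mathcal J_\delta(q)=\int J(q_s)\,d\nu_\delta$ and $\mathcal H(q)=\int h(q_s)\,d\nu_\delta$. Terms denoted $O(1)$ are bounded in $T$ but may depend on $\delta$ and $X_0$.

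### A.1 Confinement and Balance Laws

**Proposition 4 (Confinement).** *We have $A+A^\top\succ0$. There are $L,\alpha>0$, independent of $\delta$, such that*
$$|b(0)|\le L,\qquad|\nabla b(x)|\le L,\qquad x\cdot b(x)\le L-\alpha|x|^2.$$

*Proof.* We have $\nabla\log p_s(y)=(\Sigma+sI)^{-1}(e_s(y)-y)$, where $e_s(y)$ is the posterior mean of the component drawn from $\pi$. The Jacobian of $e_s$ is the posterior covariance of that component times $(\Sigma+sI)^{-1}$. Since $\pi$ has compact support, $e_s$ and $\nabla e_s$ are bounded uniformly in $s$. Thus $b(x)+Ax$ and its Jacobian are bounded uniformly in $\delta$. Also $|A|\le|\Sigma^{-1}|+\beta$.

With $H_s=\Sigma(\Sigma+sI)^{-1}$,
$$A=\int\big[I-(I-a(s)M)H_s\big]\frac{\nu_\delta(ds)}s.$$
Since $|(I-aM)H_s|\le|\Sigma|/(|\Sigma|+s)$, we get
$$x\cdot Ax\ge\frac{\nu([s_0,\bar s])}{|\Sigma|+\bar s}\,|x|^2.$$
Young's inequality gives the last claim. ∎

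**Proposition 5 (Balance laws).** *For each $X_0\in L^2$, Eq. (1) has a unique solution in $C^1([0,\infty);L^2)$. With $\lambda=L+1/\delta$, it satisfies*
$$\limsup_{t\to\infty}\|X_t\|^2\le R_1:=\frac{L+d}\alpha,\qquad\|\dot X_t\|\le e^{\lambda(t-t')}\|\dot X_{t'}\|\quad(t\ge t'),\tag{11}$$
$$\frac d{dt}\mathcal H(q^t)=\|\dot X_t\|^2-\langle\dot X_t,b(X_t)\rangle.\tag{12}$$
*If $h(q^0)$ is finite, then*
$$h(q^T)-h(q^0)=\int_0^T\mathbb E\operatorname{div}v[q^t](X_t)\,dt=\int_0^T\big[\mathbb E\operatorname{div}b(X_t)+\mathcal J_\delta(q^t)\big]dt.\tag{13}$$

*Proof.* The function $f_{q,s}(y)=|y|^2/2+s\log q_s(y)$ is convex, with gradient $m_{q,s}$. Set
$$\Phi_s(X)=\mathbb Ef_{q,s}(Y)=\tfrac12\|X\|^2+\tfrac{sd}2-s\,h(q_s),\qquad D_s(X)=X+s\,g_{q,s}(X).$$
Gibbs' inequality and convexity give
$$\Phi_s(X')\ge\mathbb Ef_{q,s}(X'+\sqrt sZ)\ge\Phi_s(X)+\langle D_s(X),X'-X\rangle.$$
Thus $D_s(X)$ is a subgradient of $\Phi_s$, and $D_s$ is monotone.

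The map $D_s$ is also continuous. If $X_n\to X$ in $L^2$ and $Y_n=X_n+\sqrt sZ$, then $\mathbb E[X_n\mid Y_n]\to\mathbb E[X\mid Y]$ in probability, by joint continuity of the denoiser. The squares are uniformly integrable by conditional Jensen, so the convergence holds in $L^2$. Averaging over $Z$ gives $D_s(X_n)\to D_s(X)$. Hence $\Phi_s$ is $C^1$, and the $L^2$ gradient of $h(q_s)$ is $-g_{q,s}(X)$.

The right side of Eq. (1) is $V(X)=b(X)+\int(X-D_s(X))\,\nu_\delta(ds)/s$. It is continuous and satisfies
$$\langle V(X)-V(X'),X-X'\rangle\le\lambda\|X-X'\|^2.$$
On a Hilbert space, these two properties give a unique global $C^1$ solution from every initial point (Martin, 1970). The chain rule gives Eq. (12). Applying Grönwall's inequality to a solution and its time shift gives the second part of Eq. (11). The first part follows from Eq. (10), since
$$\tfrac12\tfrac d{dt}\|X_t\|^2\le L+d-\alpha\|X_t\|^2.$$

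Finally, $v[q^t](x)$ and its spatial Jacobian are continuous in $(t,x)$. By Fubini's theorem, we may choose a version of $X_t$ whose paths almost surely solve the corresponding ODE in $\mathbb R^d$. So $X_T=\Gamma_T(X_0)$, where the flow map $\Gamma_T$ is a $C^1$ diffeomorphism from its open domain onto its image. Liouville's formula gives
$$\log\det\nabla\Gamma_T(X_0)=\int_0^T\operatorname{div}v[q^t](X_t)\,dt.$$
This is integrable by the quadratic growth bound. A change of variables and Eq. (10) give Eq. (13). ∎

Along every solution, $\|X_t\|$ and $\|\dot X_t\|$ are bounded. So is $\mathcal H(q^t)$, because $h(q^t_s)$ lies between $h(\mathcal N(0,\delta I))$ and the maximal entropy allowed by the second moment.

### A.2 Choosing the Noise Scale

For $0<\varepsilon\le\bar s$, define
$$\psi(\varepsilon)=\int\min(1,\varepsilon/s)\,\nu(ds).$$
The function $\psi$ is nondecreasing and tends to zero at zero. The ratio $\psi(\varepsilon)/\varepsilon$ is nonincreasing and at least $1/\bar s$. Under Eq. (4), this ratio tends to infinity as $\varepsilon\to0$. The next argument is a variant of the Abel–Dini theorem on divergent series.

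**Proposition 6 (Good scales).** *Assume Eq. (4). If $\int J(q_s)\,d\nu<\infty$, then $\psi(\varepsilon_l)J(q_{\varepsilon_l})\to0$ along some sequence $\varepsilon_l\to0$.*

*Proof.* Fix $r\in(0,\bar s]$ and choose $\varepsilon$ with $\psi(\varepsilon)/\varepsilon\ge2/r$. The levels $s>r$ contribute at most $\varepsilon/r\le\psi(\varepsilon)/2$ to $\psi(\varepsilon)$. The two monotonicity properties give $\min(1,\varepsilon/s)\le\psi(\varepsilon)/\psi(s)$ for every $s$. Hence $\int_{(0,r]}d\nu/\psi\ge1/2$, and so
$$\inf_{0<s\le r}\psi(s)J(q_s)\le2\int_{(0,r]}J(q_s)\,d\nu.$$
The right side tends to zero with $r$. ∎

### A.3 A Spread-Out Student Cannot Rest

**Proposition 7 (Uniform residual).** *Assume Eq. (4) and that the regions are dependent. For each $R>0$ there are $\kappa_R,\delta_R>0$ with the following property. If $\delta\le\delta_R$ and $X\sim q$ satisfies $\|X\|^2+\mathcal J_\delta(q)\le R$, then $\operatorname{Var}v[q](X)\ge\kappa_R$.*

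*Proof.* By Proposition 1, some $\omega=\omega_{ij}$ is a nonzero analytic function. Suppose that the claim fails. Then there are $\delta_n\to0$ and $X_n\sim q^n$ that satisfy the bound and have $\operatorname{Var}v_n(X_n)\to0$. Here $v_n$ and $b_n$ denote the fields for $q^n$ at cutoff $\delta_n$. Passing to a subsequence, $q^n$ converges weakly to a probability measure $q$ with finite second moment.

*Step 1: Fisher information of the limit.* Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. By Cauchy–Schwarz,
$$\frac{|\nabla q_s^n(y)|^2}{q_s^n(y)}\le\frac1{s^2}\int|x-y|^2\varphi_s(x-y)\,q^n(dx).$$
Both sides converge pointwise to their counterparts for $q$, and the right side always has integral $d/s$. Generalized dominated convergence gives $J(q_s^n)\to J(q_s)$. Fatou's lemma then gives $\int J(q_s)\,d\nu\le R$. Let $\varepsilon_l$ be the sequence supplied by Proposition 6 for $q$.

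*Step 2: a small field with the same curl.* Fix $\varepsilon>0$ with $\eta:=2d\varepsilon\le\bar s$. Write $g_s=g_{q^n,s}$ and $X_n'=X_n+\sqrt\varepsilon Z$. Define
$$F=b_n-\mathbb Ev_n(X_n)-\int_{s>\eta}g_s\,d\nu_{\delta_n}.$$
Then $\partial_iF_j-\partial_jF_i=\omega$, and
$$\begin{aligned}F(X_n')={}&\big[v_n(X_n)-\mathbb Ev_n(X_n)\big]+\big[b_n(X_n')-b_n(X_n)\big]\\&+\int_{s\le\eta}g_s(X_n)\,d\nu_{\delta_n}-\int_{s>\eta}\big[g_s(X_n')-g_s(X_n)\big]d\nu_{\delta_n}.\end{aligned}$$
Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$|P_sf(x+z)-P_sf(x)|^2\le\big(e^{|z|^2/s}-1\big)\,P_s|f|^2(x).$$
For $s>\eta$, Bernoulli's inequality gives
$$\mathbb Ee^{\varepsilon|Z|^2/s}=(1-2\varepsilon/s)^{-d/2}\le(1-d\varepsilon/s)^{-1}\le1+\eta/s.$$
Taking $f=\nabla\log q_s^n$, we obtain $\|g_s(X_n')-g_s(X_n)\|^2\le(\eta/s)J(q_s^n)$. For $s\le\eta$ we use Eq. (10). The two integrals in the decomposition thus have total $L^2$ norm at most
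$$\int\sqrt{\min(1,\eta/s)\,J(q_s^n)}\,d\nu_{\delta_n}\le\sqrt{R\,\psi(\eta)}\le\sqrt{2dR\,\psi(\varepsilon)}.$$
The second bracket has norm at most $L\sqrt{d\varepsilon}\le L\sqrt{d\bar s\,\psi(\varepsilon)}$, and the first tends to zero. Therefore, with $C$ independent of $\varepsilon$,
$$\limsup_{n\to\infty}\|F(X_n')\|\le C\sqrt{\psi(\varepsilon)}.$$

*Step 3: the curl vanishes on the support of $q$.* For $\phi\in C_c^\infty(\mathbb R^d)$, integration by parts gives
$$\Big|\int\phi\,\omega\,dq_\varepsilon^n\Big|\le\int|F|\,|\nabla(\phi\,q_\varepsilon^n)|\,dy\le\|F(X_n')\|\Big(\sup|\nabla\phi|+\sup|\phi|\sqrt{J(q_\varepsilon^n)}\Big).$$
Letting $n\to\infty$,
$$\Big|\int\phi\,\omega\,dq_\varepsilon\Big|\le C_\phi\Big(\sqrt{\psi(\varepsilon)}+\sqrt{\psi(\varepsilon)J(q_\varepsilon)}\Big).$$
Along $\varepsilon_l$ the right side tends to zero. Thus $\int\phi\,\omega\,dq=0$ for all $\phi$, and $\omega=0$ on $\operatorname{supp}q$.

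*Step 4: all its derivatives vanish there.* Let $f$ be any smooth function that vanishes on $\operatorname{supp}q$. For $X\sim q$, we have $|(\phi f)(X+\sqrt\varepsilon Z)|\le\operatorname{Lip}(\phi f)\sqrt\varepsilon\,|Z|$. Integrating by parts in any coordinate $k$,
$$\Big|\int\partial_k(\phi f)\,dq_\varepsilon\Big|\le\operatorname{Lip}(\phi f)\sqrt{d\,\varepsilon J(q_\varepsilon)}.$$
Since $\varepsilon\le\bar s\,\psi(\varepsilon)$, this tends to zero along $\varepsilon_l$. Hence $\int\phi\,\partial_kf\,dq=0$ for all $\phi$, so $\partial_kf$ also vanishes on $\operatorname{supp}q$.

By induction, every derivative of $\omega$ vanishes on the nonempty set $\operatorname{supp}q$. Analyticity gives $\omega\equiv0$, a contradiction. ∎

### A.4 Implications for the Flow

*Proof of Theorem 1(i).* By Propositions 1 and 4, $b=\nabla B$ for a function $B$ of at most quadratic growth. Eq. (12) gives
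$$\int_0^T\|\dot X_t\|^2dt=\big[\mathcal H(q^t)+\mathbb EB(X_t)\big]_0^T=O(1).$$
By Eq. (11), $\|\dot X_t\|^2\le e^{2\lambda}\int_{t-1}^t\|\dot X_{t'}\|^2dt'\to0$. ∎

*Proof of Theorem 1(ii).* The second moment bound makes $h(q^T)$ bounded above. Since $\operatorname{div}b\ge-dL$, Eqs. (11) and (13) give
$$\limsup_{T\to\infty}\frac1T\int_0^T\big[\|X_t\|^2+\mathcal J_\delta(q^t)\big]dt\le R_1+dL.$$
Take $R=2(R_1+dL)$ and $\delta_0=\delta_R$. By Markov's inequality, Proposition 7 applies on a set of times of lower density at least $1/2$. This proves Eq. (5) with constant $\kappa_R/2$.

For Eq. (6), integrate Eq. (12):
$$\int_0^T\|\dot X_t\|^2dt=\int_0^T\langle\dot X_t,b(X_t)\rangle\,dt+O(1).\tag{14}$$
Young's inequality and $|b(x)|\le L(1+|x|)$ give
$$\limsup_{T\to\infty}\frac1T\int_0^T\|\dot X_t\|^2dt\le R_2:=2L^2(1+R_1).$$

Put $W_t=X_t-\mathbb EX_t$, with time average $\bar W_T$. By Eq. (10), $\mathbb E\dot X_t=\mathbb Eb(X_t)$. Subtracting $\int_0^T|\mathbb E\dot X_t|^2dt$ from Eq. (14) gives
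$$\int_0^T\operatorname{Var}\dot X_t\,dt=\int_0^T\langle\dot W_t,b(X_t)\rangle\,dt+O(1).$$
The curve $t\mapsto b(X_t)$ is Lipschitz in $L^2$, with speed at most $L\|\dot X_t\|$. Integrating by parts in time, with primitive $W_t-\bar W_T$, we obtain
$$\int_0^T\operatorname{Var}\dot X_t\,dt\le L\int_0^T\|W_t-\bar W_T\|\,\|\dot X_t\|\,dt+O(1).$$
Cauchy–Schwarz now gives
$$\liminf_{T\to\infty}\frac1T\int_0^T\|W_t-\bar W_T\|^2dt\ge\frac{\kappa_R^2}{4L^2R_2}.$$
The time average on the left equals the difference in Eq. (6). We take $\kappa$ to be the smaller of the two constants, neither of which depends on $\delta$ or $X_0$. ∎

## B Gaussian Teachers: Proof of Theorem 2

**Existence.** Since $A+A^\top\succ0$, the operator $\mathcal L(S)=AS+SA^\top$ has the inverse
$$\mathcal L^{-1}(Q)=\int_0^\infty e^{-tA}Qe^{-tA^\top}dt,$$
which preserves the semidefinite order. On positive semidefinite matrices, the map
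$$f(S)=Sk(S)=\int[I-s(S+sI)^{-1}]\,d\nu_\delta$$
is continuous, preserves the order, and satisfies $f(S)\preceq I$.

Let $K'=\int(1-a)[s^{-1}I-(\Sigma+sI)^{-1}]\,d\nu_\delta$. Both $K$ and $K'$ are positive definite functions of $\Sigma$, and $k(0)-k(\Sigma)=K+K'$. Hence
$$(k(0)-A)K^{-1}=K'K^{-1}+I-M$$
is symmetric and positive definite. For $S_0=\varepsilon K^{-1}$ with $\varepsilon$ small,
$$2f(S_0)-\mathcal L(S_0)=2\varepsilon(K'K^{-1}+I-M)+O(\varepsilon^2)\succ0.$$
The iterates $S_{n+1}=2\mathcal L^{-1}f(S_n)$ therefore increase and are bounded. Their limit $S_*\succ0$ solves Eq. (7).

**Rotation.** Eq. (7) says that $\Omega S_*+S_*\Omega^\top=0$, which is the claimed skew-symmetry. If $\Omega=0$, then $A$ is symmetric. If $A$ is symmetric, then $\Omega$ is symmetric with purely imaginary spectrum, so $\Omega=0$.

Symmetry of $A$ means $MK=KM$. Since $K$ is a strictly increasing function of $\Sigma$, this is equivalent to $M\Sigma=\Sigma M$. That in turn means that $\Sigma$ is block diagonal over the regions, which for a Gaussian is independence.

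**Dissipation.** Translate so that $\mu_*=0$, and put
$$\rho_s(y)=\nabla\log\frac{q_s}{q_s^*}(y)=\nabla\log q_s(y)+(S_*+sI)^{-1}y.$$
Then $v[q](x)=\Omega x-\int P_s\rho_s(x)\,d\nu_\delta$. By Eq. (13),
$$\frac d{dt}\mathrm{KL}(q^t\|q^*)=\mathbb E\big[X_t\cdot S_*^{-1}v(X_t)-\operatorname{div}v(X_t)\big].$$
The term $\Omega x$ contributes zero, because $S_*^{-1}\Omega$ is skew-symmetric and $\operatorname{tr}\Omega=0$. With $q=q^t$ and $Y=X_t+\sqrt sZ$, level $s$ contributes
$$\begin{aligned}\mathbb E\big[\operatorname{div}\rho_s(Y)-X_t\cdot S_*^{-1}\rho_s(Y)\big]&=-\mathbb E\big[\rho_s(Y)\cdot\big(\nabla\log q_s(Y)+S_*^{-1}m_{q,s}(Y)\big)\big]\\&=-\mathbb E\big[\rho_s(Y)\cdot(I+sS_*^{-1})\rho_s(Y)\big].\end{aligned}$$
Consequently,
$$\int_0^\infty\!\!\int\|\rho_s(Y)\|^2\,d\nu_\delta\,dt\le\mathrm{KL}(q^0\|q^*).\tag{15}$$
Since $\nu_\delta$ has mass at most one, Jensen's inequality gives Eq. (8).

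**Convergence and uniqueness.** For a Gaussian $N$ with covariance $C$, the inequalities of Gross (1975) and Talagrand (1996) state that
$$W_2^2(q,N)\le2|C|\,\mathrm{KL}(q\|N)\le|C|^2\int|\nabla\log(q/N)|^2dq.$$
Convolution does not increase $W_2$. So for every $s\in[\delta,\bar s]$,
$$W_2(q_{\bar s}^t,q_{\bar s}^*)\le(|S_*|+\bar s)\,\|\rho_s(Y)\|.$$
By Eq. (15), the left side is square integrable in $t$. It is Lipschitz in $t$ because $\|\dot X_t\|$ is bounded, so it tends to zero.

Dividing characteristic functions by that of the noise gives $q^t\to q^*$ weakly. Second moments also converge, so $W_2(q^t,q^*)\to0$. The argument applies to every positive definite solution of Eq. (7), which proves uniqueness.

**Averages.** Let $r_t=\dot X_t-\Omega X_t$, so that $\int_0^\infty\|r_t\|^2dt<\infty$. Then
$$\Omega\bar X_T=\frac1T\Big(X_T-X_0-\int_0^Tr_t\,dt\Big)$$
has norm $O(T^{-1/2})$.

For the moving average, let $Q=\gamma(\gamma I+\Omega)^{-1}$ and $E_t=\hat X_t-QX_t$. Then $\dot E_t=-\gamma E_t-Qr_t$, so
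$$\|E_t\|\le e^{-\gamma t}\|E_0\|+|Q|\int_0^te^{-\gamma(t-t')}\|r_{t'}\|\,dt'\to0.\qquad∎$$

## C Analysis of the Variants

*Proof of Proposition 2.* Here $M^2=M$, $Mc=c$ and $\beta=\int\nu_\delta(ds)/s$. Put $N_t=M(X_t-c/\beta)$ and $n_s=\mathbb E[N_t\mid X_t+\sqrt sZ]$. Multiplying Eq. (1) by $M$ gives
$$\dot N_t=-\int\mathbb E[n_s\mid X_t]\,\frac{\nu_\delta(ds)}s.$$
Therefore, by Cauchy–Schwarz,
$$\frac12\frac d{dt}\|N_t\|^2=-\int\|n_s\|^2\frac{\nu_\delta(ds)}s\le-\frac{\|\dot N_t\|^2}\beta.$$
So $\int_0^\infty\|M\dot X_t\|^2dt<\infty$. Substituting $b=\nabla U-M\nabla\Lambda$ into Eq. (12),
$$\int_0^T\|\dot X_t\|^2dt=\big[\mathcal H(q^t)+\mathbb EU(X_t)\big]_0^T-\int_0^T\langle M\dot X_t,\nabla\Lambda(X_t)\rangle\,dt.$$
The bracket and $\|\nabla\Lambda(X_t)\|$ are bounded. Cauchy–Schwarz shows that the last integral is $O(\sqrt T)$. ∎

*Proof of Proposition 3.* Write $\mathsf N=I-\mathsf M$. The flow has the form of Eq. (1), with drift
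$$\tilde b(x)=\int(1-a)\,g_{p,s}(x)\,d\nu_\delta+\int\frac as\Big(\mathbb E\big[\mathsf N\,m_{p,s}(\mathsf Nx+\mathsf Mx^r+\sqrt sZ)\big]-x\Big)d\nu+c.$$
The expectation is the gradient in $x$ of $\mathbb Ef_{p,s}(\mathsf Nx+\mathsf Mx^r+\sqrt sZ)$. Hence $\tilde b$ is a gradient.

In the proof of Proposition 4, the matrix $(I-aM)H_s$ is replaced by $(1-a)H_s+a\,\mathbb E[\mathsf NH_s\mathsf N]$. Its norm is still at most $|H_s|$, and the remainder is still bounded with bounded Jacobian. So the bounds of Proposition 4 hold for $\tilde b$. Proposition 5 and the proof of Theorem 1(i) then apply unchanged. ∎
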